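# Short proofs of the convex hull descriptions for interval-dependent start-ups and bounded up/down times

Claude

*Autonomous unpublished manuscript*

**Abstract** Queyranne and Wolsey described the convex hull of the on/off schedules of one machine in two settings: bounded on- and off-intervals, and start-up types that depend on the preceding idle time. Their proof in the second setting, which has time-invariant thresholds and no bounds on the on-intervals, is a long analysis of the cuts of a circulation network. We replace it by a short argument that matches start-ups to switch-offs greedily and then runs finitely many copies of the machine. As printed, their description is incomplete: we show by example that two index ranges must be enlarged, and we prove the corrected statement. Running the copies first-in first-out gives their theorem for weakly monotone interval bounds, without total unimodularity. For an initially running machine, the two arguments together give the convex hull with both time-varying start-up types and weakly monotone bounds on the on-intervals.

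**Keywords** Unit commitment · Interval-dependent start-ups · Bounded up/down times · Convex hulls · Interval matching

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

In unit commitment and production planning, a machine usually cannot change state freely. Its runs and idle spells have minimum and maximum lengths, and the cost of restarting it depends on how long it has been cooling. The strongest linear model of these features is the convex hull of the feasible schedules. This paper gives elementary proofs of two such convex hull descriptions.

We begin with earlier work. For minimum up and down times, Lee et al. [5] found the convex hull in the state variables, and Malkin [6] and Rajan and Takriti [8] found it in the state and start-up variables. Queyranne and Wolsey [7, Theorem 2] added upper bounds and time-varying data, using cumulative variables and total unimodularity. Their Theorem 4, our main target, gives the convex hull in the state and start-up *type* variables. Its proof builds a network with seven classes of arcs, applies Hoffman's circulation theorem, normalizes the cuts, and decomposes the remaining cut inequalities in four cases. We know of no other proof.

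The ingredients used here have precedents. Knueven et al. [4] model start-up costs by matching switch-offs to start-ups, with a variable for each pair; see also the flow models of Silbernagl [9]. Building a convex combination of schedules period by period is the method of [8], and splitting an integer point among identical machines underlies the aggregation results of [3]. Our Lemma 1 is the interval case of Hall's theorem [2], proved by a variant of Glover's greedy rule [1]. Our contribution is to recognize the inequalities of [7, Theorem 4], apart from the elementary ones, as the hypothesis of that lemma, and to turn the resulting matching directly into schedules. No network or cut analysis is then needed.

In Sect. 2 we define the two problems. Section 3 treats weakly monotone interval bounds. Section 4, which does not depend on Sect. 3, contains the main proof. It also shows that [7, Theorem 4] is false with its printed index ranges, and gives a condition on the thresholds under which the printed range of the largest family does suffice. In Sect. 5 we combine the two arguments. The only polyhedral fact that we use is that a rational polytope is the convex hull of its vertices, which are rational.

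**Notation**

- Intervals consist of integers: $[a,b]=\{a,\dots,b\}$, which is empty if $a>b$.
- For a vector $x$ and a set $S$ of indices, $x(S)=\sum_{u\in S}x_u$.

## 2 Problem definitions

The horizon is $[1,n]$ and the initial state $y_0\in\{0,1\}$ is given. A *schedule* is a vector $y\in\{0,1\}^n$, where $y_t=1$ means that the machine is on in period $t$. Its *on-intervals* and *off-intervals* are the maximal runs of ones and zeros in $y_0,\dots,y_n$. We put $z_t=1$ if an on-interval begins in $t$ (a *start-up*) and $w_t=1$ if an off-interval begins in $t$ (a *switch-off*), and set these variables to zero otherwise. Thus $z_0=y_0$, $w_0=1-y_0$ and

$$w_t=y_{t-1}-y_t+z_t\qquad t\in[1,n].\tag{1}$$

For fractional points, (1) is the definition of $w$. Summing it gives

$$w([k+1,t])=y_k-y_t+z([k+1,t])\qquad 0\le k\le t\le n.\tag{2}$$

**Observation 1** *Let $Q$ be a rational polytope containing a set $X$. Suppose that for each rational $x\in Q$ there is an integer $N\ge1$ such that $Nx$ is a sum of $N$ points of $X$. Then $Q=\operatorname{conv}(X)$.*

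Indeed, each vertex of $Q$ is then an average of points of $X$.

### 2.1 Bounded on- and off-intervals

We are given positive integers $\alpha_u,\beta_u,\gamma_u,\delta_u$ for $u\in[0,n]$. An on-interval that begins in $u$ must contain every $t\in[u,n]$ with $t<u+\alpha_u$, and no $t\ge u+\beta_u$. Off-intervals obey the same rule with $\gamma$ and $\delta$. The values at $u=0$ are the residual bounds left by the machine's history. An absent lower bound is represented by the constant $1$, and an absent upper bound by $n+1$.

As in [7], we assume *weak monotonicity*:

$$u+\epsilon_u\ \text{ is nondecreasing in } u,\quad\text{for each }\epsilon\in\{\alpha,\beta,\gamma,\delta\}.\tag{3}$$

Hence $R_t(\epsilon)=\{u\in[0,t]:u+\epsilon_u>t\}$ is an interval whose last element is $t$. Let $Z$ be the set of vectors $(y,z)$ of the schedules that respect the bounds.

### 2.2 Interval-dependent start-ups

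Here $y_0=1$, the on-intervals are unrestricted, and we are given integer thresholds $0\le\theta^0<\theta^1<\dots<\theta^P$. A start-up has *type* $p$ if the off-interval just before it has length in $[\theta^{p-1}+1,\theta^p]$. As in [7, Sect. 4], a schedule is feasible if every start-up in $[1,n]$ has a type and no off-interval is longer than $\theta^P$.

Let $z_u^p$ indicate a type-$p$ start-up in $u\in[1,n]$, so that $z_u=\sum_p z_u^p$, and put $z_u^p=0$ for $u>n$. Let $H(\theta)$ be the set of vectors $(y,z^1,\dots,z^P)$ of the feasible schedules.

*Windows* We restate feasibility using the intervals

$$I_u^p=[u-\theta^p,\ u-\theta^{p-1}-1],\qquad I_*=[n+1-\theta^P,\ n],\tag{4}$$

which may extend to the left of period 1. An off-interval $[s,u-1]$ with $u\le n$ leads to a type-$p$ start-up exactly when $s\in I_u^p$. An off-interval $[s,n]$ is allowed exactly when $s\in I_*$.

## 3 The convex hull for interval bounds

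**Theorem 1** (Queyranne and Wolsey [7, Theorem 2]) *Under (3), $\operatorname{conv}(Z)$ is described by the following inequalities for $t\in[1,n]$:*

$$z_t\ge0,\qquad w_t\ge0;\tag{5}$$

$$z(R_t(\alpha))\le y_t\le z(R_t(\beta));\tag{6}$$

$$w(R_t(\gamma))\le 1-y_t\le w(R_t(\delta)).\tag{7}$$

*Proof* In a feasible schedule, the three terms of (6) count the on-intervals that must contain $t$, that do contain $t$, and that may contain $t$. So (6) is valid, and so likewise is (7).

Conversely, (5)–(7) imply $0\le z_t\le y_t\le1-w_t\le1$, so they define a polytope. Take a rational point in it, with common denominator $N$, and take $N$ machines in state $y_0$. In each period $t=1,\dots,n$, switch off the $Nw_t$ machines that have been on longest, and start the $Nz_t$ machines that have been off longest. By (1), we have $w_t\le y_{t-1}$ and $z_t\le1-y_{t-1}$. By induction, therefore, the rule can be carried out and leaves $Ny_t$ machines on in period $t$.

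List the on-intervals of all the machines in the order in which they begin, breaking ties as the rule does. They end in the same order. So among those begun in $[0,t]$, the ones containing $t$ are the last $Ny_t$. By (3), the ones begun in $R_t(\epsilon)$ are the last $Nz(R_t(\epsilon))$. Thus (6) says that every on-interval begun in $R_t(\alpha)$ contains $t$, and that every on-interval containing $t$ began in $R_t(\beta)$. These are exactly the bounds on the on-intervals. In the same way, (7) gives the bounds on the off-intervals.

The $N$ schedules are therefore feasible, and they sum to $N(y,z)$. Observation 1 applies. □

*Remark 1* Write $R_t(\epsilon)=[s,t]$ and $y_{-1}=1-y_0$. Substituting $w([s,t])=y_{s-1}-y_t+z([s,t])$ turns (7) into (39)–(40) of [7], while (6) is (37)–(38) there. We retain the case $s=0$ of (39), which keeps an initially idle machine off for its residual down time; it is used in [7, Remark 1] but left out of the displayed range. The polytope in cumulative variables in [7] is the image of this one under an integral affine map, so it is integral too.

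## 4 The convex hull for interval-dependent start-ups

We now prove the main result.

**Theorem 2** ([7, Theorem 4], with corrected ranges) *In the setting of Sect. 2.2, with $y_0=1$, $\operatorname{conv}(H(\theta))$ is described by*

$$y_t+\sum_{p:\ \theta^p=\theta^{p-1}+1}z^p_{t+\theta^p}\le y_{t-1}+z_t\qquad t\in[1,n];\tag{8}$$

$$z_t\le y_t\qquad t\in[1,n];\tag{9}$$

$$y_t+\sum_p z^p([t+1,\ t+\theta^{p-1}+1])\le1\qquad t\in[0,n];\tag{10}$$

$$y_k+\sum_p z^p([k+1,\ k+\theta^p])\ge1\qquad k\in[1,n-\theta^P];\tag{11}$$

$$\begin{aligned}&y_t+\sum_p z^p\big([\max\{t+1,k+\theta^p+1\},\ t+\theta^{p-1}+1]\big)\\&\qquad\le y_k+\sum_p z^p\big([k+1,\ \min\{k+\theta^p,t\}]\big)\qquad 1\le k\le t-2,\ \ t\le n;\end{aligned}\tag{12}$$

$$y,\ z^1,\dots,z^P\ge0.\tag{13}$$

These are the families (63)–(68) of [7], except that there (10) is imposed only for $t\ge1$ and (12) only for $k>n-\theta^P$. Section 4.2 shows that both restrictions make the statement false.

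### 4.1 Proof of Theorem 2

For an interval $J$, let $r(J)$ be the sum of the variables $z_u^p$ with $I_u^p\subseteq J$. It counts the start-ups that need a switch-off in $J$.

**Observation 2** *Constraints (8) and (12), constraint (10), and constraint (11) can be written, respectively, as*

$$r([k+1,t])\le w([k+1,t]),\tag{14}$$

$$r((-\infty,t])\le w([1,t]),\tag{15}$$

$$r([k+1,n])+1-y_n\le w([k+1,n]),\tag{16}$$

*where (8) is the case $k=t-1$ of (14). Moreover,*

$$r((-\infty,n])+1-y_n=w([1,n]).\tag{17}$$

*Proof* By (4),

$$r([k+1,t])=\sum_p z^p([k+\theta^p+1,\ t+\theta^{p-1}+1]),\qquad r((-\infty,t])=\sum_p z^p([1,\ t+\theta^{p-1}+1]).$$

Substitute these expressions and (2), and cancel the variables that occur on both sides. □

**Lemma 1** *Suppose that finitely many tokens are placed on the integers, and that finitely many nonempty finite intervals, called windows, are given. Repetitions are allowed. If every interval contains at least as many tokens as it contains windows, then the windows can be matched to distinct tokens lying in them.*

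*Proof* Choose a window $[a,b]$ with $b$ smallest. It contains a token; let a leftmost such token be at $x$. Match the two and delete them. By induction it suffices to check that the hypothesis survives.

It could fail only for an interval $[c,d]$ that contains $x$ but not $[a,b]$. If $d<b$, this interval contains no window. Otherwise $a<c\le x$. Before the deletion, $[a,d]$ then contained the same tokens as $[c,d]$ and at least one more window, so $[c,d]$ had a token to spare. □

*Proof of Theorem 2* In a feasible schedule, each start-up has its own switch-off in its window, and if $y_n=0$ there is one more switch-off, lying in $I_*$. This gives (14)–(16). Constraints (9) and (13) are clearly valid.

Conversely, (8)–(13) imply $0\le z_t^p\le y_t\le1$ and $w_t\ge0$ for $t\in[1,n]$. Take a rational point of this polytope, with common denominator $N$.

*Matching.* Place $Nw_s$ tokens at each $s\in[1,n]$. As windows take $Nz_u^p$ copies of $I_u^p$, labelled $(u,p)$, and $N(1-y_n)$ copies of $I_*$. By (17) there are as many windows as tokens.

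We check the hypothesis of Lemma 1 for $J=[k+1,t]$. Nothing lies to the right of $n$, so we may assume $k<t\le n$.

- If $I_*\not\subseteq J$, use (14) when $k\ge1$, and use (15) at $\max\{t,0\}$ when $k\le0$.
- If $I_*\subseteq J$, then $t=n$ and $k\le n-\theta^P$. Use (16) when $k\ge1$. When $k\le0$, the interval $J$ contains all the tokens.

So the tokens and windows can be matched one-to-one, each token lying in its window.

*Scheduling.* Take $N$ machines, all on in period 0, and go through $t=1,\dots,n$. Suppose that $Ny_{t-1}$ machines are on in period $t-1$. By (1) and (9), $w_t\le y_{t-1}$. So we can switch off $Nw_t$ of these machines and hand each a different token placed at $t$. A machine whose token is matched to a window labelled $(u,p)$ stays off until it starts up in $u$. A machine whose token is matched to a copy of $I_*$ stays off to the end.

The windows labelled $(t,p)$ lie to the left of $t$, so their tokens were all handed out before period $t$. Hence exactly $Nz_t^p$ machines start up in $t$ with label $(t,p)$. This leaves $N(y_{t-1}-w_t+z_t)=Ny_t$ machines on in period $t$, and the construction continues.

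Every off-interval begins in the window matched to its token. So all $N$ schedules are feasible, and each start-up has the type shown on its label. Their vectors sum to $N$ times the given point, and Observation 1 applies. □

*Remark 2* An initially idle machine is handled as in [7]: prepend the periods since it was last on and fix their state variables to zero. This selects a face of the polytope, so the description remains complete. If the last off-interval is to be unrestricted, delete (11) and use the same proof with $I_*=[0,n]$.

### 4.2 The index ranges

*Example 1* Let $y_t=1$ for all $t$, let $z_1^1=1$, and let all other start-up variables be zero. This point satisfies (8)–(13), except for (10) at $t=0$. It is not in $\operatorname{conv}(H(\theta))$, since a machine that is on in period 0 cannot start up in period 1.

The second restriction is more than a boundary effect.

*Example 2* Let $n=7$ and $\theta=(0,2,6)$, and take

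$$y_1=\dots=y_6=\tfrac12,\qquad y_7=1,\qquad z_4^1=z_7^2=\tfrac12,$$

with all other start-up variables zero. Then $w_1=w_4=\frac12$, the other $w_t$ vanish, and the windows in use are $I_4^1=[2,3]$ and $I_7^2=[1,4]$.

Constraints (9) and (13) hold, and (8) reduces to $w\ge0$. For $t=0,1,2,3$ and $t\ge4$, the left side of (15) is $0,0,0,\frac12,1$ and the right side is $0,\frac12,\frac12,\frac12,1$. The only case of (16) is $k=1$, where both sides equal $\frac12$. For $k>n-\theta^P=1$, the left side of (14) is zero.

So the point satisfies the system printed in [7], even with $t=0$ added to (10). Yet it violates the valid inequality $z_4^1\le w_2+w_3$, which is (12) for $k=1$ and $t=3$.

The range $k\le n-\theta^P$ is discarded in [7, Lemma 2(iii)] as a consequence of (10) and (11). That deduction fails when a window contains $[k,t+1]$, as $I_7^2$ does above. The following proposition recovers the valid part of it. Let $\ell_p=\theta^p-\theta^{p-1}$ be the length of a type-$p$ window, and let $L=\max_p\ell_p$.

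**Proposition 1** *An inequality (12) with $k\le n-\theta^P$ follows from (8), (10) and (11), unless $2\le\ell_p\le t-k\le L-2$ for some $p$.*

*Proof* If $t-k\ge L-1$, no window $I_u^p$ contains $[k,t+1]$, so each lies in $(-\infty,t]$ or in $[k+1,n]$. Therefore

$$r([k+1,t])=r((-\infty,t])+r([k+1,n])-r((-\infty,n]),$$

and (14) is the sum of (15) and (16) minus (17).

If no $\ell_p$ lies in $[2,t-k]$, the only windows $I_u^p$ inside $[k+1,t]$ are singletons. Then (14) is the sum of the inequalities (8) for periods $k+1,\dots,t$. □

Thus, once $t=0$ is included in (10), the system printed in [7] is complete whenever no $\ell_p$ lies in $[2,L-2]$, and in particular when $P=1$. For arbitrary thresholds, (12) is needed only for $t-k<\theta^P$, so $O(n\theta^P)$ inequalities suffice.

## 5 Extensions

The proof of Theorem 2 leaves open which machines to switch off, and the proof of Theorem 1 tells us how to choose them. Moreover, Lemma 1 allows arbitrary windows. We can therefore treat start-up types and bounded on-intervals together, a combination for which [7, Sect. 2.3] gives an extended formulation with $O(n^2)$ variables.

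For each $u\in[1,n]$, let $I_u^1,\dots,I_u^{P_u}$ be disjoint nonempty finite intervals to the left of $u$. Time-varying thresholds give windows of this kind. Let $I_*$ be a nonempty finite interval with no element greater than $n$. Call a schedule feasible if its on-intervals respect $\alpha$ and $\beta$, every off-interval $[s,u-1]$ with $u\le n$ has $s$ in some $I_u^p$, and an off-interval $[s,n]$ has $s\in I_*$. Define the types and $r$ from these windows as before.

**Theorem 3** *Suppose that $y_0=1$ and that $\alpha$ and $\beta$ satisfy (3). The convex hull of the state and start-up type vectors of these schedules is described by $0\le y_t\le1$, $z_t^p\ge0$, $w_t\ge0$ and (6) for $t\in[1,n]$, together with*

$$r(J)+(1-y_n)\,\mathbf 1[I_*\subseteq J]\le w(J\cap[1,n])\tag{18}$$

*for every interval $J$ whose two ends are endpoints of windows.*

*Proof* Validity follows as in Theorems 1 and 2. For the converse, take a rational point of the polytope and form the tokens and windows as in Sect. 4.1. They are equal in number by (2). An interval that contains a window can be shrunk, without losing any window, until its ends are endpoints of windows. So (18) gives the hypothesis of Lemma 1.

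Since (6) implies (9), the scheduling step of Sect. 4.1 applies. In that step, always switch off the machines that have been on longest. The on-intervals then end in the order in which they begin. As in the proof of Theorem 1, (6) shows that they respect $\alpha$ and $\beta$. Observation 1 completes the proof. □

In all three theorems, $N$ may be any common denominator of the given point. Hence every integer point of $N$ times the polytope is a sum of $N$ feasible schedules. The scaled inequalities thus describe exactly the aggregate on/off and start-up decisions of $N$ identical machines with a common initial condition.
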